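\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ent}{\mathrm{ent}}

\title{Ghosts of Random Projections:\\
The Exact Exponent at $\log\log n$ Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-class classifier FROCC summarizes $n$ training points in $\RR^d$ by $m$ random
one-dimensional projections. It cannot reject a \emph{ghost}, a new point that coincides
with some training point in each projection. We determine how many ghosts there can be in
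the worst case over all training sets. The number of training points and ghosts is always
at most $n^{1+o(1)}$ if and only if $m/(d+\log\log n)\to\infty$. In every fixed dimension
we find the exact exponent throughout the transition. With $m\sim c\log_2\log_2 n$
directions and $c\ge1$ it is $4c/(4c-1)$, whatever the dimension. In the plane it has
infinitely many phase transitions, at $c=1/\log_2 r$ for $r=2,3,\dots$, where it equals
$2r/(r+1)$. The proofs rest on new entropy inequalities for algebraically independent
linear forms, valid for all finitely supported distributions at once.
\end{abstract}

\section{Introduction}

In one-class classification (OCC) a learner sees only normal examples and must later tell
normal queries from outliers. Bhattacharya, Varambally, Bagchi and Bedathur~\cite{frocc}
proposed a very simple method for this task, called FROCC. It projects the training set on
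$m$ random directions, covers each projection by intervals, and accepts a query that falls
in an interval along every direction. Their guiding idea is that OCC asks less of a random
projection than the preservation of distances, because one direction that exposes an
outlier is enough to reject it.

How many directions does this idea need? The obstacle is that each projection is stored
separately. A query may hide behind one training point in the first direction, behind
another in the second, and so on. We call such a point a \emph{ghost}. It is accepted
however short the intervals are. With $d$ directions, $n$ training points can produce about
$n^d$ ghosts. If the training set is fixed before the directions are drawn, one more
direction removes them all almost surely (cf.~\cite{tfd}). We ask for a guarantee under
which one draw of the directions serves every training set, including those chosen with
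knowledge of the directions.

We show that the answer is governed by $\log\log n$, and we find it exactly. All logarithms
are to base $2$. Let $A_d(n,m)$ be the largest possible number of training points and
ghosts together. If $d$ is fixed and $(\log\log n)/m\to h$, then with probability $1$
\[
A_d(n,m)=n^{1/g_d(h)+o(1)}.
\]
Here $g_d(h)$ is the value of a simple game. It is the least probability of guessing a
random standard basis vector of $\ZZ^d$ after independent noise of average entropy $h$ has
been added to it (Definition~\ref{def:g}). Table~\ref{tab:exp} lists explicit values.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Number of directions & Dimension & $\lim \log A_d(n,m)/\log n$\\
\midrule
$d\le m=o(\log\log n)$ & any & $d$\\
$m\sim(\log\log n)/\log r$, \ $r=2,3,\dots$ & $2$ & $2r/(r+1)$\\
$m\sim c\log\log n$, \ $c\ge1$ & any & $4c/(4c-1)$\\
$m/\log\log n\to\infty$ & any & $1$\\
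\bottomrule
\end{tabular}
\caption{The worst-case exponent for random directions in a fixed dimension $d\ge 2$.}
\label{tab:exp}
\end{table}

General position alone cannot give such bounds. If the directions are integer vectors with
entries of size $n^{o(1)}$, a grid yields $n^{d-o(1)}$ ghosts. Our proofs use algebraic
independence instead. It lets us send one direction to a limit while all the others stay
generic. The point set then separates into clusters at different scales, and we show that
collisions along the moving direction force it to do so. A set carrying $L$ bits of entropy
can have its entropy halved only about $\log L$ times, which is the source of the double
logarithm.

\paragraph{Our contributions.}
\begin{itemize}
\item We prove that generic projections of an $N$-point set lose, in total, at most
$(d-1+O(\log\log 4N))\log N$ bits of entropy, however many projections there are
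(Theorem~\ref{thm:coarse}).
\item We prove an entropy inequality with the optimal constant $g_d(h)$
(Theorem~\ref{thm:sharp}) and construct training sets that attain it
(Proposition~\ref{prp:lower}).
\item We deduce the threshold $d+\log\log n$ uniformly in $d$, and the exact exponent in
each fixed dimension (Theorem~\ref{thm:main}).
\end{itemize}

\paragraph{Organization.} Sec.~\ref{sec:related} reviews earlier work.
Sec.~\ref{sec:defs} defines ghosts and relates them to the region that FROCC accepts.
Sec.~\ref{sec:theory} contains the main results and their proofs. Sec.~\ref{sec:concl}
discusses their limits.

\section{Related Work}
\label{sec:related}

\paragraph{One Class Classification.} The analysis in~\cite{frocc} shows that a fixed
outlier which some directions expose is missed with probability exponentially small in $m$.
The rate depends on the outlier and on the training set. That analysis does not bound the
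accepted region as a whole, and we use only the definition of the classifier.

\paragraph{Reconstruction from Projections.} Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and
\v{S}kovro\v{n}~\cite{mps} proved that $m$ generic projections, recorded with
multiplicities, determine every planar set of up to $2^{cm/\log m}$ points. Higher
dimensions are studied in~\cite{dym,lester}, and a related question for random codes of low
rate in~\cite{hair}. Exact reconstruction needs $m=\Omega(d\log n)$~\cite{dym}. For fixed
$d$, the transition studied here occurs at exponentially fewer directions.

\paragraph{List Recovery.} Counting ghosts is zero-error list recovery for a linear code of
dimension $d$ and length $m$, with input lists of size $n$. Brakensiek, Chen, Dhar and
Zhang~\cite{bcdz} obtained sharp polynomial bounds for random linear codes from discrete
Brascamp--Lieb inequalities, in the regime where $n$ is fixed and $m$ grows. We follow them
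in bounding a list through the entropies of its projections. Our induction on a quotient
and its fibres also resembles the usual proof of those inequalities. The difference is that
our $n$ is unrestricted, and is doubly exponential in $m$ in the critical range.

\paragraph{Transcendental Dilates.} Konyagin and \L aba~\cite{kl} used boxes of polynomials
in a transcendental $\lambda$ to make $A+\lambda A$ small, and Conlon and Lim~\cite{cl}
proved a lower bound of the same form. Our extremal sets are multivariate versions of these
boxes. Genericity and an entropy-like splitting argument also appear in the work of Alon,
Buci\'c and Sauermann~\cite{abs} on unit distances in typical norms. Reduction by a
valuation is a standard tool of algebraic geometry. We know of no earlier determination of
the threshold or of the exponent in Theorem~\ref{thm:main}.

\section{Ghosts in Random-Projection based OCC}
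\label{sec:defs}

Throughout, $d\ge2$ and $\pi_i(x)=\langle w_i,x\rangle=\sum_k w_{ik}x_k$.

\begin{definition}[FROCC with the linear kernel~\cite{frocc}]
Let $w_1,\dots,w_m$ be independent uniform unit vectors in $\RR^d$, let $S\subset\RR^d$ be
finite, and let $\varepsilon\in(0,1]$. Join two consecutive points of $\pi_i(S)$ by a
segment if their distance is less than $\varepsilon$ times the diameter of $\pi_i(S)$. Let
$R_i$ be the union of $\pi_i(S)$ and these segments. A query $y$ is \emph{accepted} if
$\pi_i(y)\in R_i$ for all $i$.
\end{definition}

\begin{definition}[Ghosts]
For $m\ge d$ put
\[
\Acc(S)=\{y\in\RR^d:\pi_i(y)\in\pi_i(S)\text{ for all }i\},\qquad
A_d(n,m)=\max_{|S|\le n}|\Acc(S)|.
\]
The points of $\Acc(S)\setminus S$ are the \emph{ghosts} of $S$.
\end{definition}

For example, take a parallelogram in the plane with sides orthogonal to $w_1$ and $w_2$. If
$m=2$ and $S$ consists of two opposite vertices, the other two vertices are ghosts.

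Call $w_1,\dots,w_m$ \emph{generic} if their $md$ coordinates are algebraically independent
over $\QQ$. Independent Gaussian vectors are generic with probability $1$. The directions
of FROCC are normalized Gaussian vectors, and rescaling $w_i$ does not change $\Acc(S)$. So
a statement about $A_d(n,m)$ for generic directions holds for FROCC with probability $1$.
Any $d$ generic vectors are linearly independent, which gives $n\le A_d(n,m)\le n^d$.
Adding directions cannot increase $A_d(n,m)$.

The same number describes the accepted region for positive $\varepsilon$.

\begin{proposition}
\label{prp:eps}
With probability $1$ there is a constant $\Lambda$, depending only on $n$ and the
directions, such that for all $S$ with $|S|\le n$ and all $\varepsilon$, the accepted region
is covered by $A_d(n,m)$ balls of radius $\Lambda\varepsilon\operatorname{diam}S$. This is
false for any smaller number of balls.
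\end{proposition}

\begin{proof}
Write $S=\{x_1,\dots,x_n\}$ and take $A_d(n,m)+1$ accepted points $y_t$. For all $t,i$ there
is an index $\sigma(t,i)$ with
$|\pi_i(y_t-x_{\sigma(t,i)})|\le\varepsilon\operatorname{diam}S$. These numbers are the
values of a linear map $M_\sigma$ at the tuple $(x,y)$. The distance of a vector from
$\ker M_\sigma$ is at most a constant times the norm of its image, and there are finitely
many $\sigma$. So, for a suitable $\Lambda$, moving each point by at most
$\frac12\Lambda\varepsilon\operatorname{diam}S$ gives a set $S'$ and points
$y'_t\in\Acc(S')$. Two of the $y'_t$ coincide, hence two of the $y_t$ are within
$\Lambda\varepsilon\operatorname{diam}S$. A maximal separated subset of the accepted region
now gives the cover. Conversely, the region always contains $\Acc(S)$. Take $S$ extremal and
let $\varepsilon\to0$.
\end{proof}

\begin{definition}[Guessing profile]
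\label{def:g}
Let $e_1,\dots,e_d$ be the standard basis of $\ZZ^d$. For a probability vector
$\theta\in\RR^d$ and a finitely supported distribution $p$ on $\ZZ^d$, put
\[
G(\theta,p)=\sum_{u\in\ZZ^d}\max_{1\le k\le d}\theta_k\,p(u-e_k).
\]
For $h\ge0$, let $g_d(h)$ be the infimum of $\E\,G(\theta,\mathbf p)$ over all $\theta$ and
all random distributions $\mathbf p$ that take finitely many values and satisfy
$\E H(\mathbf p)\le h$. Here $H$ is Shannon entropy, and $\theta$ is not random. Set
$g_d(\infty)=1/d$.
\end{definition}

Thus $G(\theta,p)$ is the best probability of guessing $k\sim\theta$ from $e_k+N$, where
$N\sim p$ is independent of $k$.

\section{Theoretical Analysis}
\label{sec:theory}

We prove three statements and then combine them.
\begin{enumerate}
\item The total entropy lost by generic projections is bounded independently of their
number.
\item On at most $2^{2^{hm}}$ points, an average projection retains a fraction $g_d(h)$ of
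the entropy, up to a small error.
\item Boxes of polynomials in the coordinates of the directions attain this fraction.
\end{enumerate}

\subsection{Terminology and notation}

Our inductions change the ground field. We therefore work in $K^d$ for an arbitrary field
$K$ of characteristic $0$, with the same definition of generic directions. All random
variables take finitely many values. We write $x_{\le k}=(x_1,\dots,x_k)$, and $x_{<k}$
likewise. Mutual information is denoted by $I$ and the binary entropy function by $\ent$.
The notation $\lesssim$ hides an absolute constant.

Recall that a \emph{valuation} is a homomorphism $v$ from $K^\times$ to a totally ordered
abelian group, extended by $v(0)=\infty$, with $v(x+y)\ge\min(v(x),v(y))$. Its
\emph{residue field} is $\bar K=\{v\ge0\}/\{v>0\}$.

\begin{fact}[Chevalley; see~{\cite[Section~3.1]{ep}}]
A valuation on a subfield of $K$ extends to $K$, with values in a possibly larger ordered
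group.
\end{fact}

Fix generic $w_1,\dots,w_m$ and an index $i$. Let $F$ be the field generated by the
coordinates of the $w_j$ with $j\ne i$. Send a polynomial in $F[w_{i1},\dots,w_{id}]$ to its
least exponent vector in a lexicographic order, and extend this valuation to $K$. For a
suitable order we obtain a valuation $v$ that vanishes on $F^\times$ and for which the
elements
\[
\lambda_k=v(w_{ik})\quad\text{are linearly independent over }\ZZ,\qquad
\lambda_1<\dots<\lambda_d .
\]
The field $F$ embeds in $\bar K$, so the $w_j$ with $j\ne i$ are generic directions in
$\bar K^d$.

Let $A\subset K^d$ be finite with $|A|\ge2$. Among all coordinates of differences of points
of $A$ choose one, $c$, of least valuation, and put $\gamma(A)=v(c)$. Fix $x^0\in A$. The
\emph{reduction of $A$ along $w_i$} sends $x\in A$ to the residue $\bar x\in\bar K^d$ of
$(x-x^0)/c$. Its fibres are the \emph{children} of $A$.

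\begin{lemma}
\label{lem:red}
The set $A$ has at least two children. Moreover:
\begin{enumerate}
\item[(a)] On $A$, the coordinate $\bar x_k$ is a function of $x_k$, and $\pi_j(\bar x)$ is
a function of $\pi_j(x)$ for $j\ne i$.
\item[(b)] If $x,y\in A$ and $x_{<k}=y_{<k}$, then
$v(\pi_i(x)-\pi_i(y))\ge\gamma(A)+\lambda_k$, with equality if and only if
$\bar x_k\ne\bar y_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two points that define $c$ have different reductions. Part (a) holds because taking
residues is $F$-linear. In the sum $\sum_{l\ge k}w_{il}(x_l-y_l)$, every term with $l>k$ has
valuation greater than $\gamma(A)+\lambda_k$. The term $l=k$ has valuation at least
$\gamma(A)+\lambda_k$, with equality exactly when $\bar x_k\neq\bar y_k$. This is (b).
\end{proof}

\subsection{The total entropy loss is bounded}

\begin{theorem}
\label{thm:coarse}
There is an absolute constant $C_0$ with the following property. Let $w_1,\dots,w_m\in K^d$
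be generic, let $X\in K^d$ have law $\mu$, and put $\iota=\log(1/\mu(X))$. Then
\[
\sum_{i=1}^m H(X\mid\pi_iX)\le(d-1)H(X)+C_0\,\E[\iota\log(4\iota)].
\]
\end{theorem}

If $X$ has at most $N$ atoms, where $N\ge 2$, then
\begin{equation}
\label{eq:iota}
\E[\iota\log(4\iota)]\le H(X)\log(8\log N)+O(1).
\end{equation}
Indeed, an atom with $\iota>2\log N$ has mass at most $2^{-\iota/2}/N$, so such atoms
contribute $O(1)$ in total.

The proof of the theorem needs a lemma about two partitions. Put
\[
\omega(a,b)=(a+b)\log(a+b)-a\log a-b\log b\qquad(a,b\ge0).
\]
This function is symmetric and nondecreasing in each variable. Since $\log(1+x)\ge x$ on
$[0,1]$,
\begin{equation}
\label{eq:omega}
\omega(a,b)\ge b\log(2a/b)\ge b\qquad\text{for } b\le a.
\end{equation}

\begin{lemma}
\label{lem:code}
Let the support of $X\sim\mu$ be partitioned into at least two cells, and separately into
fibres. Let $Y$ and $W$ be the cell and the fibre of $X$, and put $a=\log(1/\mu(Y))$ and
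$b=\log(\mu(Y)/\mu(X))$. Suppose that a function $r\ge\mu$ has sum at most $1$ on each cell
and on each fibre. Then
\[
H(Y\mid W)+H(X\mid Y)+\E\log r(X)\lesssim\E\,\omega(a,b).
\]
\end{lemma}

\begin{proof}
For an atom $x$ with cell $c$ and fibre $f$, define
\[
\nu_1(x)=\mu(f)r(x),\qquad \nu_2(x)=\mu(c)r(x),\qquad
\nu_3(x)=\frac{\mu(x)\mu(c)\mu(f)}{\mu(c\cap f)} .
\]
Each $\nu_t$ has total mass at most $1$ and satisfies $\nu_t(x)\ge\mu(x)^2$. Put
$U_t=\log(\nu_t/\mu)$. The left side of the lemma is the expectation of
$\Xi=\log(\mu(f)/\mu(c\cap f))+b+\log r$, and
\[
\Xi\le b+U_1,\qquad \Xi=a+U_2+U_3 .
\]
For any partition of the atoms into sets $P$ and $Q$ we therefore have
\[
\E\,\Xi\le\E[b1_P+a1_Q]+\mathrm{Err},\qquad \mathrm{Err}=\E[U_11_P+(U_2+U_3)1_Q].
\]
We call the first summand the main term. Let $B$ be either $P$ or $Q$. Jensen's inequality
gives $\E[U_t1_B]\le\mu(B)\log(\nu_t(B)/\mu(B))$ and $\E[U_t1_{B^c}]\le\mu(B)\log e$. If $B$
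misses an atom of mass $1-\sigma$, then $\mu(B)\le\sigma$ and
$\nu_t(B)\le1-(1-\sigma)^2\le2\sigma$. Hence
\begin{equation}
\label{eq:err}
\mathrm{Err}\lesssim\mu(B)\log\frac{2\sigma}{\mu(B)} .
\end{equation}
The same bound with $\sigma=1$ holds with no assumption on $B$.

\emph{Cells of mass at most $1/2$.} In these cells $a\ge1$. Put their atoms with $b>a$ in
$Q$ and their other atoms in $P$. Their contribution to the main term is at most $\E\,\omega$
by~\eqref{eq:omega}. Let $Q_0$ be the part of $Q$ just defined, let $\beta=\mu(Q_0)$, and let
$\beta_c=\mu(Q_0\mid c)$. Every atom of such a cell $c$ has $b\ge\beta_c$, because either
$b>a\ge1$ or its conditional mass is at most $1-\beta_c$. So
$\omega(a,b)\ge\omega(1,\beta_c)\ge\beta_c\log(2/\beta_c)$ throughout $c$. As
$\beta\ge\mu(c)\beta_c$,
\[
\beta\log\frac2\beta\le\E[a1_{Q_0}]+\sum_c\mu(c)\beta_c\log\frac2{\beta_c}\le2\,\E\,\omega .
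\]
If there is no other cell, apply~\eqref{eq:err} with $B=Q$ and $\sigma=1$.

\emph{A cell $c^*$ of mass $1-\delta$ with $0<\delta<1/2$.} Let $o$ be its heaviest atom,
with $\mu(o\mid c^*)=1-\tau$. On $c^*$ we have $\delta\le a\le2\delta$ and $b\ge\tau$, so
$\E\,\omega\ge\omega(\delta,\tau)/2$. Also $\sigma=1-\mu(o)\le\delta+\tau$.

If $\tau\le\delta$, put $o$ in $P$ and the rest of $c^*$ in $Q$. This adds at most $3\tau$ to
the main term. By~\eqref{eq:err} with $B=Q$,
\[
\mathrm{Err}\lesssim\beta\log(2/\beta)+\tau\log(8\delta/\tau).
\]
If $\tau>\delta$, put all of $c^*$ in $Q$. This adds at most $2\delta$ to the main term. Now
$\mu(P)\le\delta$, so~\eqref{eq:err} with $B=P$ gives
$\mathrm{Err}\lesssim\delta\log(4\tau/\delta)$. In both cases the new terms are
$\lesssim\omega(\delta,\tau)$ by~\eqref{eq:omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
Let $C_0$ be the constant of Lemma~\ref{lem:code}. We prove the stronger bound
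\[
\sum_iH(X\mid\pi_iX)\le\Phi(X):=\sum_{k<d}H(X_{\le k})+C_0\,\E[\iota\log(4\iota)]
\]
by induction on $m$ plus the number of atoms, for all fields at once.

The case of one atom is trivial. For $m=0$ we need $\Phi\ge0$. Only an atom of mass
$1-\sigma>1/2$ can have $\iota<1$. For it $\sigma\le\iota\le2\sigma$, so
$\iota\log(1/\iota)\le2\sigma\log(1/\sigma)\le2H(X)$. Hence $\E[\iota\log(4\iota)]\ge0$.

For the inductive step, reduce the support of $X$ along $w_m$. Put $Y=\bar X$ and
$W=\pi_mX$. By the chain rule and Lemma~\ref{lem:red}(a),
\begin{align*}
H(X\mid\pi_jX)&\le H(Y\mid\pi_jY)+H(X\mid\pi_jX,Y)\qquad(j<m),\\
H(X\mid W)&=H(Y\mid W)+H(X\mid W,Y).
\end{align*}
Apply the induction hypothesis to $Y$ with $m-1$ directions, and to each conditional law of
$X$ given $Y$ with $m$ directions. It remains to show that $H(Y\mid W)$ is at most
\begin{equation}
\label{eq:gain}
\Phi(X)-\Phi(Y)-\E\,\Phi(X\mid Y)=\sum_{k<d}I(X_{\le k};Y\mid Y_{\le k})+C_0\,\E\,\omega(a,b).
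\end{equation}
Here $a,b$ are as in Lemma~\ref{lem:code}, with the children as cells, so that $\iota=a+b$.
Define
\[
r(x)=\prod_{k=1}^d\Pr\{X_k=x_k\mid X_{<k}=x_{<k},\,Y_k=\bar x_k\}.
\]
Then $r\ge\mu$, because $Y_k$ is a function of $X_k$. On a child $\bar x_k$ is constant, and
on a fibre of $\pi_m$ it is a function of $x_{<k}$ by Lemma~\ref{lem:red}(b). In either case,
summing over $x_d,x_{d-1},\dots,x_1$ in turn shows that $r$ has sum at most $1$. Finally,
\[
-\E\log r(X)-H(X\mid Y)=\sum_{k=1}^dI(X_k;Y\mid X_{<k},Y_k)
\le\sum_{k<d}I(X_{\le k};Y\mid Y_{\le k}),
\]
by the chain rule and because the term $k=d$ vanishes. Lemma~\ref{lem:code} now bounds
$H(Y\mid W)$ by~\eqref{eq:gain}.
\end{proof}

\subsection{Properties of the guessing profile}

Let $\varphi$ be the function on $[0,\infty)$ with $\varphi(\log r)=1/r$ for $r=1,2,\dots$
that is linear between these points. It is convex and decreasing, and $\varphi(h)\ge1-h/2$.

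\begin{fact}[Harremo\"es and Tops\o e~\cite{ht}]
\label{fact:ht}
Every finitely supported distribution $q$ satisfies $\sum_jq_j^2\ge\varphi(H(q))$.
\end{fact}

\begin{proposition}
\label{prp:g}
The function $g_d$ is nonincreasing and $\frac14$-Lipschitz, and tends to $1/d$ at infinity.
Moreover,
\[
g_d(h)=1-\frac h4\quad(0\le h\le1),\qquad g_2(h)=\frac{1+\varphi(h)}2\quad(h\ge0).
\]
\end{proposition}

\begin{proof}
Let $q$ be a distribution on $\ZZ$ and let $s\in[0,1]$. For every integer $t$,
\[
\sum_j\min\{sq_{j-1},(1-s)q_j\}\le s\sum_{j<t}q_j+(1-s)\sum_{j>t}q_j .
\]
Averaging over $t\sim q$ bounds the left side by $\frac12(1-\sum_jq_j^2)$. By
Fact~\ref{fact:ht} this is at most $\frac12(1-\varphi(H(q)))$.

Let $N\sim p$ and $a_{u,k}=\theta_kp(u-e_k)$. Then
\[
1-G(\theta,p)=\sum_u\Big(\sum_ka_{u,k}-\max_ka_{u,k}\Big)
=\sum_{k<d}\sum_u\min\Big\{a_{u,k},\max_{l>k}a_{u,l}\Big\}.
\]
Fix $k$ and sum over the $u$ with $u_{\le k}=(z,j)$. The first argument of the minimum sums
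to $\theta_k\Pr\{N_{\le k}=(z,j-1)\}$. The second sums to at most
$(1-\theta_k)\Pr\{N_{\le k}=(z,j)\}$. Apply the previous paragraph to the law of $N_k$ given
$N_{<k}=z$, and use the convexity of $\varphi$:
\[
1-G(\theta,p)\le\frac12\sum_{k<d}\big(1-\varphi(H(N_k\mid N_{<k}))\big)\le\frac{H(p)}4 .
\]
This gives $g_d(h)\ge1-h/4$ for all $h$, and $g_2\ge(1+\varphi)/2$.

For equality take $\theta=(\frac12,\frac12,0,\dots,0)$ and $p$ uniform on
$\{j(e_1-e_2):0\le j<r\}$. Then $H(p)=\log r$ and $G=(r+1)/(2r)$. Mixing two consecutive
values of $r$ proves both formulas.

For fixed $\theta$, the infimum in Definition~\ref{def:g} is convex and nonincreasing in $h$.
It equals $1$ at $h=0$ and is at least $1-h/4$, so it is $\frac14$-Lipschitz. Hence so is
$g_d$. Finally $G\ge\max_k\theta_k\ge1/d$, while uniform $\theta$ and $p$ uniform on
$\{1,\dots,r\}^d$ give $G\le(1+1/r)^d/d$.
\end{proof}

\subsection{The sharp entropy inequality}

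\begin{theorem}
\label{thm:sharp}
Fix $d\ge2$ and $h,\zeta>0$, and let $m$ be sufficiently large. Let $w_1,\dots,w_m\in K^d$ be
generic, and let $L$ be an integer with $m^3\le L\le2^{hm}$. Then every $X\in K^d$ with at
most $2^L$ atoms satisfies
\[
\frac1m\sum_{i=1}^mH(\pi_iX)\ge g_d(h)H(X)-\zeta L .
\]
\end{theorem}

The idea is to reduce repeatedly along one direction. This splits $X$ into pieces at
different scales, and the distribution of entropy among the scales plays the role of the
noise $p$. If the noise has entropy at most about $h$, the projection retains a fraction
$g_d(h)$. Otherwise the logarithmic size $L$ of a typical piece shrinks by a factor greater
than $2^h$, and this cannot continue for $m$ steps.

\begin{proof}
\textbf{Step 1: the inductive statement.} Put
\[
\eta=\zeta/3,\quad h_1=h+\eta,\quad h_2=h+2\eta,\quad f=1-g_d(h_2)+\eta,\quad M=2h_2/\eta .
\]
Choose $\kappa>0$ with $2\kappa+2\sqrt{d\kappa}\le\eta/2$ and $3M\sqrt{d\kappa}\le\eta$. Then
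choose $\alpha>0$ so small that
\begin{equation}
\label{eq:alpha}
1-\frac{\kappa}{3d}\le2^{-\alpha h_1},\qquad
1-\Big(h_2-\frac\eta2\Big)\frac{1-2^{-\alpha M}}M\le2^{-\alpha h_1}.
\end{equation}
This is possible because $h_2-\eta/2>h_1$. Put $\Delta=m^3$ and
$m_0=\lceil C_1\eta^{-1}\log m\rceil$. The constants $C_1$ and $C_2$ are fixed in Step~3.
They, and all implied constants in this proof, depend only on $d$, $h$ and $\zeta$.

The \emph{entropy vector} of $X$ is $y=(y_1,\dots,y_d)$ with $y_k=H(X_{\le k})$. For any
vector with $0\le y_1\le\dots\le y_d$ put
\[
\Theta(y)=\sum_{k=1}^d\big(3y_k-y_k^2/y_d\big),\qquad \Theta(0)=0 .
\]
This function is concave and homogeneous of degree one, and $2y_d\le\Theta(y)\le3dy_d$. We
write $\Theta(X)$ for its value at the entropy vector of $X$.

For $m'$ generic directions let $D(X)=\frac1{m'}\sum_jH(X\mid\pi_jX)$. We claim that for
$m_0\le m'\le m$, all fields, all integers $L\in[\Delta,2^{hm}]$ and all $X$ with at most
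$2^L$ atoms,
\begin{equation}
\label{eq:claim}
D(X)\le fH(X)+\Theta(X)\big(L\,2^{-h_1(m'-m_0)}\big)^{\alpha}
+\Big(\eta+\frac{C_2m'}{m^2}\Big)L .
\end{equation}
At $m'=m$ the middle term is $o(L)$, since $h_1>h$ and $m_0=o(m)$. Also
$f\le1-g_d(h)+\frac32\eta$ by Proposition~\ref{prp:g}, and $H(X)\le L$. So the claim implies
the theorem.

For $m'=m_0$ the claim holds because $D(X)\le H(X)\le\Theta(X)$. Now let $m'>m_0$, write
$H=H(X)$, and assume $H>0$.

\medskip\noindent\textbf{Step 2: the pieces.} Fix an index $i$. Reduce the support of $X$
along $w_i$, then each child that is not a singleton, and so on, always with the same
valuation. This gives a tree whose leaves are the atoms. At each node rank the children by
decreasing cardinality. A child of rank $\rho$ contains at most a fraction $1/\rho$ of its
parent, so $\sum\log\rho\le L$ along every path from the root.

Call a step of the path to $X$ a \emph{turn} if $\rho\ge2$. A turn is \emph{short} if
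$\rho<2^\Delta$. Otherwise it is \emph{long}, with \emph{label} $\lfloor\log\rho\rfloor$. Let
$A_1,A_2,\dots$ be the nodes at which the long turns are made, and $\ell_1,\ell_2,\dots$
their labels. Let $Y_s$ be the image of $X$ under the reduction of $A_s$. There are at most
$L/\Delta$ long turns and at most $L-\sum_s\ell_s$ short ones.

Let $Z$ record two things:
\begin{itemize}
\item the sequence of turns, each marked as short or by its label;
\item the partition of the pairs $(s,k)$, $1\le k\le d$, into \emph{classes} on which
$\gamma(A_s)+\lambda_k$ takes the same value.
\end{itemize}
There are at most $(L+1)^{1+2L/\Delta}(dL)^{dL/\Delta}$ possibilities. As $\log L\le hm$, we
get $H(Z)=O(L/m^2)$.

The \emph{piece} $\nu_s$ is the conditional law of $Y_s$ given $(Z,A_s)$. It has at most
$2^{\ell_s}$ atoms in $\bar K^d$, where the other $m'-1$ directions are generic, and
$\Delta\le\ell_s\le L$. So~\eqref{eq:claim} applies to it.

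For a given value $z$ of $Z$, let $y^s$ be the entropy vector of $\nu_s$ averaged over $A_s$:
\[
y^s_k=H(Y_{s,\le k}\mid A_s,Z=z),\qquad H_s=y^s_d .
\]
From now on $\E$ also averages over a uniform choice of $i$. With $y$ the entropy vector of
$X$, define
\[
\delta_k=y_k-\E\sum_sy^s_k .
\]

\medskip\noindent\textbf{Step 3: the other directions.} We show that $\delta_d\ge0$ and
\begin{equation}
\label{eq:others}
D(X)\le\E\sum_sD(\nu_s)+\eta\Big(\delta_d+L-\E\sum_s\ell_s\Big)+\frac{C_2L}{m^2}.
\end{equation}
Given $Z$, reveal $X$ by walking down the tree. At each node first reveal whether there is a
turn and then, if so, the child. The node and $Z$ determine whether that turn is short or
long. By the chain rule, $H(X\mid Z)$ is the sum of three contributions: from the turn
indicators, from the short turns, and from the pieces. Hence, averaged over $i$, the first
two add up to at most $\delta_d$. In particular $\delta_d\ge0$.

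Expand $H(X\mid\pi_jX,Z)$ in the same way for $j\ne i$. By Lemma~\ref{lem:red}(a), each term
can only increase if we replace $\pi_jX$ by the projection of the reduced point at that node.
We sum the three kinds of terms over $j\ne i$.

\emph{Turn indicators.} Fix $z$ and a node, and let $q$ be the conditional probability of a
turn. Let $q_j$ be the probability of turning to a child with the same $j$th projection as the
child of rank $1$. Given that projection, the turn indicator has entropy at most
$\ent(q_j)$. A nonzero vector is orthogonal to at most $d-1$ generic directions, so
$\sum_jq_j\le(d-1)q$. Use $\ent(x)\le x\log(e/x)\le x\log(1/u)+u\log e$ with $u=q/m$. This
gives
\[
\sum_j\ent(q_j)\le(d-1)\ent(q)+O(\log m)\,q .
\]

\emph{Short turns.} Here the reduced point has at most $2^\Delta$ atoms. If its entropy is
$H'$, then Theorem~\ref{thm:coarse} and~\eqref{eq:iota} bound the sum over $j$ by
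$O(\log m)(H'+1)$.

\emph{Long turns.} The sum over $j$ is $(m'-1)D(\nu_s)$.

Adding these, and using the bounds on the number of turns from Step~2,
\[
\E\sum_{j\ne i}H(X\mid\pi_jX,Z)\le(m'-1)\,\E\sum_sD(\nu_s)
+C_1\log m\,\Big(\delta_d+L-\E\sum_s\ell_s+\frac L\Delta\Big)
\]
for a suitable $C_1$. Divide by $m'-1\ge m_0$ and use
$H(X\mid\pi_jX)\le H(X\mid\pi_jX,Z)+H(Z)$. This gives~\eqref{eq:others} for a suitable $C_2$.

Now insert the induction hypothesis in~\eqref{eq:others}. Use $f\ge\eta$, the bound
$\sum_s\ell_s\le L$ and the concavity of $\Theta$. We see that~\eqref{eq:claim} follows from
either one of the inequalities
\begin{equation}
\label{eq:alt}
\E\sum_s\Theta(y^s)(\ell_s/L)^\alpha\le2^{-\alpha h_1}\Theta(y),
\qquad\qquad D(X)\le fH .
\end{equation}

\medskip\noindent\textbf{Step 4: the direction $w_i$.} Fix $i$ and condition throughout on
$Z=z$. Put
\[
\xi_{s,k}=y^s_k-y^s_{k-1},\qquad \xi'_{s,k}=H(Y_{s,k}\mid A_s,X_{<k}),
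\]
where $y^s_0=0$. Then $\xi'_{s,k}\le\xi_{s,k}$, because $A_s$ and $X_{<k}$ determine
$Y_{s,<k}$. The node $A_s$ determines all earlier nodes and reduced points. So the chain rule
gives
\[
H(X_{<k}\mid Z=z)\ge\sum_sI(X_{<k};Y_{s,\le k}\mid A_s)
=\sum_s\big(y^s_{k-1}+\xi_{s,k}-\xi'_{s,k}\big).
\]
Averaging over $i$ and $z$, and writing $\delta_0=0$, we get
\begin{equation}
\label{eq:drop}
0\le\E\sum_s(\xi_{s,k}-\xi'_{s,k})\le\delta_{k-1}.
\end{equation}
Thus all $\delta_k$ are nonnegative. Next we prove
\begin{equation}
\label{eq:digits}
H(\pi_iX\mid Z=z)\ge\sum_{\text{classes }\mathcal C}\ \max_{(s,k)\in\mathcal C}\xi'_{s,k}.
\end{equation}
For $u$ in the value group, let $W_u$ and $W_u^+$ be the cosets of $\pi_iX$ modulo
$\{v\ge u\}$ and $\{v>u\}$ respectively. If $u<u'$ then $W_{u'}$ determines $W_u^+$. Hence the
left side of~\eqref{eq:digits} is at least $\sum_uH(W_u^+\mid W_u)$, for any finite set of
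values $u$.

Select a maximizing pair in each class. For a fixed $u$, the events
$\mathcal E_{u,s,k}=\{\gamma(A_s)+\lambda_k=u\}$ of the selected pairs are disjoint. Condition
on which of them occurs, and on $\mathcal E_{u,s,k}$ condition also on $(A_s,X_{<k})$. By
Lemma~\ref{lem:red}(b), this makes $W_u$ constant and makes $W_u^+$ equivalent to $Y_{s,k}$.
Conditioning does not increase entropy, so
\[
H(W_u^+\mid W_u)\ge\sum_{(s,k)\text{ selected}}\Pr\{\mathcal E_{u,s,k}\}\,
H(Y_{s,k}\mid A_s,X_{<k},\mathcal E_{u,s,k}).
\]
The event $\mathcal E_{u,s,k}$ is determined by $A_s$. Summing over $u$
gives~\eqref{eq:digits}.

\medskip\noindent\textbf{Step 5: one of the alternatives holds.} Put $t=y/H$ and
$t^s=y^s/H_s$, with $t^s=t$ if $H_s=0$. Let $V=\E\sum_sH_s\|t^s-t\|_2^2$. Expanding the
squares gives
\[
\Theta(y^s)=\sum_k(3-2t_k)y^s_k+\|t\|_2^2\,y^s_d-H_s\|t^s-t\|_2^2 .
\]
The linear form on the right has all coefficients at least $1$, and its value at $y$ is
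$\Theta(y)$. Therefore
\begin{equation}
\label{eq:theta}
\E\sum_s\Theta(y^s)\le\Theta(y)-\|\delta\|_1-V .
\end{equation}
If $\|\delta\|_1+V\ge\kappa H$, the first alternative in~\eqref{eq:alt} follows
from~\eqref{eq:theta}, from $\Theta(y)\le3dH$ and from~\eqref{eq:alpha}. So assume
$\|\delta\|_1+V<\kappa H$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
\E\sum_sH_s\|t^s-t\|_1\le\sqrt{d\kappa}\,H .
\end{equation}
Put $b_s=\min\{M,\log(L/\ell_s)\}$.

\emph{Case 1: $\E\sum_sH_sb_s>h_2H$.} We have $|\Theta(t^s)-\Theta(t)|\le3\|t^s-t\|_1$. So
by~\eqref{eq:cs} and $\Theta(y)\ge2H$,
\[
\E\sum_s\Theta(y^s)b_s\ge h_2\Theta(y)-3M\sqrt{d\kappa}\,H\ge(h_2-\eta/2)\Theta(y).
\]
By convexity, $(\ell_s/L)^\alpha\le2^{-\alpha b_s}\le1-b_s(1-2^{-\alpha M})/M$. Together
with~\eqref{eq:theta} and~\eqref{eq:alpha}, this gives the first alternative.

\emph{Case 2: $\E\sum_sH_sb_s\le h_2H$.} Put $\theta_k=t_k-t_{k-1}$, with $t_0=0$. This
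probability vector depends on neither $i$ nor $z$, and
$\sum_k|\xi_{s,k}-\theta_kH_s|\le2H_s\|t^s-t\|_1$. From~\eqref{eq:drop}, \eqref{eq:digits}
and~\eqref{eq:cs},
\begin{equation}
\label{eq:guess}
H-D(X)=\frac1{m'}\sum_iH(\pi_iX)\ge\E\sum_{\mathcal C}\max_{(s,k)\in\mathcal C}\theta_kH_s
-(\kappa+2\sqrt{d\kappa})H .
\end{equation}
Keep only the indices $s$ with $b_s<M$, and let $H^*$ be the sum of their $H_s$. By Markov's
inequality,
\[
H\ge\E H^*\ge H-\delta_d-h_2H/M\ge(1-\kappa-\eta/2)H .
\]

For each $(i,z)$, fix one path with $Z=z$. The values $\gamma(A_s)$ along it are distinct,
since $\gamma$ increases strictly from a node to its children. They lie in finitely many
cosets of the lattice generated by the $\lambda_k$. Identify each coset with $\ZZ^d$ so that
adding $\lambda_k$ becomes adding $e_k$, choosing origins so that values from different cosets
land far apart. This gives distinct points $u_s\in\ZZ^d$ such that $u_s+e_k=u_{s'}+e_{k'}$
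exactly when $(s,k)$ and $(s',k')$ are in the same class.

If $H^*>0$, let $p$ give mass $H_s/H^*$ to $u_s$ for each kept $s$. The sum over classes
in~\eqref{eq:guess} is then at least $H^*G(\theta,p)$. Since $\sum_s\ell_s/L\le1$, Gibbs'
inequality gives $H^*\cdot H(p)\le\sum_sH_sb_s$.

Let $\mathbf p$ equal the distribution $p$ belonging to $(i,z)$ with probability
$\Pr\{i,z\}H^*/H$. With the remaining probability, which is at most $\kappa+\eta/2$, let it be
a point mass. Then $\mathbf p$ has average entropy at most $h_2$, so
\[
g_d(h_2)\le\E[H^*G(\theta,p)]/H+\kappa+\eta/2 .
\]
With~\eqref{eq:guess} and the choice of $\kappa$, we get $H-D(X)\ge(g_d(h_2)-\eta)H$. This is
the second alternative in~\eqref{eq:alt}, and the induction is complete.
\end{proof}

\subsection{Training sets with many ghosts}

\begin{proposition}
\label{prp:lower}
Fix $d$, let $n\to\infty$, and suppose that $(\log\log n)/m\to h\in(0,\infty)$. For generic
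directions in $\RR^d$ we have $A_d(n,m)\ge n^{1/g_d(h)-o(1)}$.
\end{proposition}

\begin{proof}
Fix $\theta$ and $\mathbf p$ with $\E H(\mathbf p)<h'<h$, and put
$\bar G=\E\,G(\theta,\mathbf p)$. Since $g_d$ is continuous, it suffices to reach the exponent
$1/\bar G$. Choose $p_1,\dots,p_m$ among the values of $\mathbf p$, with frequencies tending to
their probabilities. Let $P=p_1\otimes\dots\otimes p_m$ on $(\ZZ^d)^m$, and denote the standard
basis of this lattice by $e_{ik}$. For $\tau>0$ define
\[
M_k(\tau)=\{z:\theta_kP(z)>\tau\},\quad V(\tau)=\sum_k|M_k(\tau)|,\quad
U_i(\tau)=\Big|\bigcup_k\big(M_k(\tau)+e_{ik}\big)\Big| .
\]
Then $\int_0^\infty V=1$, $\int_0^\infty U_i=G(\theta,p_i)$, and $U_i(\tau)\le V(\tau)\le1/\tau$.
For $\tau_0=2^{-h'm}$, the law of large numbers for $\log P$ gives
\[
\int_0^{\tau_0}V\le d\sum_z\min\{\tau_0,P(z)\}\to0 .
\]
Hence there is a $\tau\ge\tau_0$ at which $V=V(\tau)$ and $U=\sum_iU_i(\tau)$ satisfy
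\[
0<V\le2^{h'm},\qquad U\le(\bar G+o(1))\,mV .
\]

The Laurent monomials $w^z=\prod_{i,k}w_{ik}^{z_{ik}}$ are linearly independent over $\QQ$. For
a positive integer $Q$, let $T_0$ consist of all $x\in\RR^d$ with
\[
x_k=\sum_{z\in M_k(\tau)}a_{k,z}w^z,\qquad a_{k,z}\in\{0,\dots,Q-1\}.
\]
Then $|T_0|=Q^V$. Each $\pi_i(x)$ is a combination of the same $U_i(\tau)$ monomials, with
integer coefficients in $[0,dQ)$. So $|\pi_iT_0|\le(dQ)^{U_i(\tau)}$.

To equalize the projections, repeat the construction with the directions shifted cyclically,
obtaining $T_0,\dots,T_{m-1}$. Let $T=\sum_jc_jT_j$, where the real numbers $c_j$ are chosen to
make all sums distinct. Then $|T|=Q^{mV}$, and $|\pi_iT|\le(dQ)^U$ for every $i$. Form
$S\subset T$ by taking one preimage of each point of each $\pi_iT$. Then $|S|\le m(dQ)^U$ and
$T\subset\Acc(S)$.

Take the largest $Q$ with $m(dQ)^U\le n$. Since $U\le m2^{h'm}=o(\log n)$, we have $Q\to\infty$
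and $U\log Q=(1-o(1))\log n$. Therefore $\log|T|=mV\log Q\ge(1/\bar G-o(1))\log n$.
\end{proof}

\subsection{The worst case for FROCC}

Combining Theorems~\ref{thm:coarse} and~\ref{thm:sharp} with Proposition~\ref{prp:lower} gives
the main result.

\begin{theorem}
\label{thm:main}
The following hold for generic directions, and hence for FROCC with probability $1$. Let
$m\ge d\ge2$ and $n\ge2$.
\begin{enumerate}
\item[(a)] If $d$ is fixed, $n\to\infty$ and $(\log\log n)/m\to h\in[0,\infty]$, then
\[
A_d(n,m)=n^{1/g_d(h)+o(1)} .
\]
The exponent is $4/(4-h)$ when $h\le1$, and $2/(1+\varphi(h))$ when $d=2$ and $h<\infty$.
\item[(b)] If $m>m_*:=d-1+C_0\log(4d\log n)$, then $A_d(n,m)\le n^{m/(m-m_*)}$.
\item[(c)] Let $n\to\infty$, with $d$ and $m$ arbitrary functions of $n$. Then
$A_d(n,m)=n^{1+o(1)}$ if and only if $m/(d+\log\log n)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be extremal and let $X$ be uniform on $\Acc(S)$. Then
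$H(X)=\log A_d(n,m)\le d\log n$, and $H(\pi_iX)\le\log n$ for all $i$.

(a) Suppose $0<h<\infty$. Apply Theorem~\ref{thm:sharp} with $L=\lceil d\log n\rceil$ and with
$h+\zeta$ in place of $h$. For large $n$ it gives $g_d(h+\zeta)H(X)\le\log n+\zeta L$. Letting
$\zeta\to0$ proves the upper bound, and Proposition~\ref{prp:lower} is the lower bound. The
cases $h=0$ and $h=\infty$ follow from monotonicity in $m$, from $n\le A_d(n,m)\le n^d$, and
from the limits of $g_d$ at $0$ and $\infty$. The explicit values come from
Proposition~\ref{prp:g}.

(b) Here $\iota=H(X)$ is constant. Theorem~\ref{thm:coarse} gives
$m(H(X)-\log n)\le m_*H(X)$.

(c) Sufficiency follows from (b). If the ratio does not tend to infinity, then along a
subsequence either $m=O(\log\log n)$ or $m=O(d)$. In the first case apply (a) inside a
coordinate plane, where the restricted directions are generic, and use $g_2(h)<1$ for $h>0$.

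In the second case $k=\lceil m/(d-1)\rceil\ge2$ is bounded, and we use a cube construction as
in~\cite{mps,dym}. Choose nonzero vectors $u_1,\dots,u_k$ such that each direction is
orthogonal to one of them. Put $Q=\lfloor n^{1/(k-1)}\rfloor$, and scale the $u_j$ so that the
$Q^k$ sums $\sum_ja_ju_j$ with integers $0\le a_j<Q$ are distinct. Let $S$ consist of the
$Q^{k-1}$ sums with $\sum_ja_j\equiv0\pmod Q$. Any sum can be moved into $S$ by changing any one
prescribed coefficient, so all $Q^k=n^{k/(k-1)-o(1)}$ sums lie in $\Acc(S)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Random one-dimensional views confine every training set of $n$ points to $n^{1+o(1)}$
candidates exactly when their number grows faster than $d+\log\log n$. Inside the transition,
the exponent is given by the guessing profile $g_d$, and boxes of polynomials in the
directions are extremal up to a factor $n^{o(1)}$.

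These are worst-case statements about real-valued directions and small $\varepsilon$. The
extremal training sets depend on the directions, and we give no quantitative bound on the
constant $\Lambda$ in Proposition~\ref{prp:eps}. It remains open to prove a version at
resolution $\varepsilon=n^{-O(1)}$, and to evaluate $g_d(h)$ in closed form when $d\ge3$ and
$h>1$.

\end{document}
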